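\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\renewcommand{\theproposition}{S\arabic{proposition}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\x}{\bm{x}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Rates of Confidence Intervals for Sample Complier Average Causal Effects with Covariates and Bounded Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In completely randomized experiments with non-compliance, the usual confidence intervals for the sample complier average causal effect (CACE) are conservative. We ask how much shorter any valid interval can be. Outcomes are bounded, coverage is required for every finite population, and length is evaluated on populations of $n$ units drawn from a distribution. When the arm proportions and the conditional probability of compliance are bounded away from zero, we determine the optimal length at every distribution up to a constant factor. It contains a term of order $n^{-3/4}$, which is present only if non-compliers occur at covariate values where the complier effect differs from its average. As a result, a correctly specified regression adjustment interval can be shortened by at most a factor of order $n^{1/4}$, and by only a bounded factor if there are no covariates or no non-compliers. The factor $n^{1/4}$ is attained at certain distributions with noise-free outcomes, which we characterize. For these, with categorical covariates, we also find the exact constant. A single interval, valid in finite samples, attains the optimal order whenever the complier means are linear in a fixed number of covariates.
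\end{abstract}

\section{Introduction}

When participants in an experiment do not all take the treatment assigned to them, attention often turns to the average effect among those who comply \citep{air}. If the participants are not a random sample from a larger population, a natural target is the average effect among the compliers who took part, the sample CACE.

\citet{zjz} construct confidence intervals for the sample CACE from the Wald estimator and from a regression adjustment estimator. They show that the intervals are asymptotically conservative, and they calculate how much length the adjustment saves. This leaves open how much more could be saved by a different method.

Two routes to shorter intervals have been studied. One is to predict the outcomes better, as in \citet{kakehi}. The other is to bound the unidentified randomization variance more tightly \citep{robins,agl,dfm,mg}. The closest work to ours is \citet{wang}, who derive sharp variance bounds for the Wald estimator in the presence of covariates. These results concern particular estimators, on the scale $n^{-1/2}$. They do not give a lower bound for all intervals, and they do not say what is possible when the variance bound is zero. Finite-sample intervals for the average treatment effect with bounded outcomes are studied by \citet{sandoval} and \citet{freidling}.

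This paper gives matching upper and lower bounds on length. We assume that outcomes are bounded, and that the arm proportions and the conditional probability of compliance are bounded away from zero. Among intervals that are valid for every finite population, the shortest length on populations drawn from a distribution $Q$ has order
\begin{equation}\label{rho}
\rho_n(Q)=\frac{V^{1/2}}{n^{1/2}}+\frac{H^{1/4}}{n^{3/4}}+\frac1n,
\end{equation}
where $V$ and $H$ are explicit moments of $Q$. The middle term is, to our knowledge, new. It requires both covariates and non-compliance.

The consequence for the regression adjustment interval is as follows. If its regressions are correctly specified, it can be shortened by at most a constant times the fourth root of one plus the expected number of non-compliers. This is attained in a balanced experiment with one binary covariate and one-sided non-compliance. In our example, the 95\% interval of \citet{zjz} has asymptotic length $1.96\,n^{-1/2}$, while the smallest median length of a valid interval is asymptotically $1.06\,n^{-3/4}$.

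Section 2 sets up the problem. Section 3 gives the lower bound. Section 4 constructs an interval that attains it and derives the largest possible gain. Section 5 gives the exact constant at the rate $n^{-3/4}$, Section 6 works through the example, and Section 7 discusses the scope of the results. The theorems are proved in the Supplementary Material that follows.

\section{Sample Complier Average Causal Effect and Valid Intervals}

Of $n$ units, a simple random sample of size $n_1=\pi n$ is assigned to treatment ($Z_i=1$), and the other $n_0$ units to control ($Z_i=0$). The \emph{record} of unit $i$ is
\[
(\x_i,W_i(0),W_i(1),Y_i(0),Y_i(1)).
\]
Here $\x_i\in\mathbb R^K$ holds the covariates, and $W_i(z)\in\{0,1\}$ and $Y_i(z)\in[0,1]$ are the treatment received and the outcome under assignment $z$. Every record satisfies monotonicity, $W_i(1)\ge W_i(0)$, and the exclusion restriction, $Y_i(1)=Y_i(0)$ whenever $W_i(1)=W_i(0)$. A \emph{population} is a list of $n$ records. The data are $(\x_i,Z_i,W_i,Y_i)_{i\le n}$, where $W_i=W_i(Z_i)$ and $Y_i=Y_i(Z_i)$. Any auxiliary randomization is counted as part of the data.

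Let $C_i=W_i(1)-W_i(0)$ indicate a complier. Let $N_i=1-C_i$ indicate a non-complier, who is either an always-taker ($W_i(0)=1$) or a never-taker ($W_i(1)=0$). If $n_{co}=\sum_iC_i\ge1$, the sample CACE is
\[
\tau=\frac1{n_{co}}\sum_{i=1}^n\{Y_i(1)-Y_i(0)\}.
\]
An interval $I$ computed from the data is \emph{valid} if $\Pr(\tau\in I)\ge1-\alpha$ for every fixed population with $n_{co}\ge1$. Its length is $|I|$. We write $\Phi$ for the standard normal distribution function and $\nu_\gamma=\Phi^{-1}(\gamma)$.

Length at one fixed population is not a useful benchmark, because a procedure can guess the whole population in advance and check the guess against the data. We therefore evaluate length when the records are drawn independently from a distribution $Q$, and write $\Pr_Q$ for the resulting probability. The target is still $\tau$, and coverage is still required population by population. A benchmark of this kind, with one optimal length for each distribution, is used in nonparametric regression by \citet{clx}.

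Let $p(\x)=Q(C=1\mid\x)$, $p=Q(C=1)$ and $q=1-p$. Fix $\eta\in(0,1/2]$.

\begin{condition}\label{cond}
$\eta\le\pi\le1-\eta$, and $p(\x)\ge\eta$ almost surely under $Q$.
\end{condition}

Let $\theta=\E\{Y(1)-Y(0)\mid C=1\}$ be the CACE of $Q$, and put $B(z)=Y(z)-\theta W(z)$. Define
\[
\mu_z(\x)=\E\{B(z)\mid\x,C=1\},\qquad \delta=\mu_1-\mu_0,\qquad m=(1-\pi)\mu_1+\pi\mu_0 .
\]
Thus $\delta(\x)$ is the amount by which the complier effect at $\x$ exceeds its average. The values of $B(z)$, $\mu_z$ and $m$ all lie in one subinterval of $[-1,2]$ of length at most $2$.

\section{The Lower Bound}

\subsection{The Approaches in \citet{zjz} and \citet{wang}}

The regression adjustment estimator $\widehat\tau^{Reg}$ of \citet{zjz} is the ratio of the coefficients on $Z_i$ in the regressions of $Y_i$ and of $W_i$ on $Z_i$, the centered covariates and their interactions. Their intervals combine it with a robust standard error.

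Suppose that $Q$ and $\pi$ are fixed, $\x$ has a finite non-singular covariance matrix, and $\E\{B(z)\mid\x\}$ is affine for $z=0,1$. We then call the adjustment \emph{correctly specified}. This is automatic when $\x$ consists of the indicators of a categorical variable. The proof of their Theorem 6 shows that their intervals then have length $L_n+o_p(n^{-1/2})$, where
\begin{equation}\label{Ln}
L_n=\frac{2\nu_{1-\alpha/2}\,\sigma}{p\sqrt n},\qquad
\sigma^2=\frac{\E\,\Var\{B(1)\mid\x\}}{\pi}+\frac{\E\,\Var\{B(0)\mid\x\}}{1-\pi}.
\end{equation}
No other predictor of $B(z)$ from $\x$ has a smaller residual variance. A gain over $L_n$ therefore cannot be attributed to a poor regression model.

\citet{wang} bound the variance of the Wald estimator by matching the quantiles of the two complier outcome distributions within each covariate stratum. Their coverage theorem assumes that the covariance matrix of the potential outcomes and potential treatments has eigenvalues bounded away from zero. In the example of Section 6 their variance bound equals zero, and that assumption fails.

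\subsection{A Bound for All Valid Intervals}

The moments in \eqref{rho} are $V=V_{co}+V_{nc}$ and $H$, where
\begin{gather*}
V_{co}=\sum_{z=0}^1\E\big[C\{B(z)-\mu_z(\x)\}^2\big],\qquad
V_{nc}=\E\big[N\{B(0)-m(\x)\}^2\big],\\
H=\E\{N\delta(\x)^4\}.
\end{gather*}
They depend on $Q$ only through the distribution of the data. Our first theorem shows that no valid interval is of smaller order than $\rho_n(Q)$.

\begin{theorem}\label{lower}
For every $\varepsilon>0$ there are $\kappa>0$ and $n_*$, depending only on $(\alpha,\eta,\varepsilon)$, with the following property. If $n\ge n_*$ and Condition~\ref{cond} holds, then every valid interval satisfies
\[
\Pr\nolimits_Q\{|I|\ge\kappa\rho_n(Q)\}\ge1-3\alpha-\varepsilon .
\]
\end{theorem}

The middle term of $\rho_n$ arises from compliers who resemble non-compliers. Take a complier whose outcome under control is typical of a never-taker. In the treatment arm this unit looks like any other complier, and in the control arm it looks like a never-taker. Such units can be detected only by comparing frequencies between the arms, so about $n^{1/2}$ of them can go unnoticed. Their division between the arms fluctuates by $n^{1/4}$, which moves the estimation error by about $|\delta|\,n^{1/4}/n$.

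The proof makes this precise with Le Cam's method of indistinguishable alternatives. See \citet{khs} for another design-based use of that method.

\section{An Interval That Attains the Bound}

\subsection{Construction of the Confidence Interval}

Define
\[
\omega_i=\frac{Z_i-\pi}{\pi(1-\pi)},\qquad \widehat N_i=|\omega_i|\,\one\{W_i\ne Z_i\},\qquad w=\frac1{\min(\pi,1-\pi)} .
\]
The variable $\widehat N_i$ is unbiased for $N_i$, and $1-\widehat N_i$ is the weight of \citet{abadie}. Let $\mathcal F$ be the set of affine functions whose values at $\x_1,\dots,\x_n$ lie in $[-2,2]$. For a candidate value $t\in[-1,1]$ and $g,d\in\mathcal F$, put $A_i=Y_i-tW_i-g(\x_i)$, $d_i=d(\x_i)$, and
\[
\widehat U=\sum_{i=1}^n\big\{(\omega_iA_i-d_i)^2-d_i^2\widehat N_i\big\},\qquad
\widehat H=\sum_{i=1}^nd_i^4\widehat N_i .
\]

The functions $g$ and $d$ are guesses for $m$ and $\delta$. The first part of $\widehat U$ is a residual sum of squares of the usual kind. It counts the gap between $d_i$ and a non-complier's zero effect as noise, although that gap is not random. The second part removes it. The statistic $\widehat H$ measures the uncertainty in this correction.

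Let $D=(K+3)+\binom{2K+5}2+\binom{K+2}2+\binom{K+4}4$ and $\lambda=(2D/\alpha)^{1/2}$, and define
\[
U^+(t,g,d)=2\widehat U+3\lambda(w\widehat H)^{1/2}+57\lambda^2w^2 .
\]
Our interval $\widehat I$ is the convex hull of the set
\begin{equation}\label{set}
\Big\{t\in[-1,1]:\ \Big(\sum_{i=1}^n\omega_iA_i\Big)^2\le\lambda^2\,U^+(t,g,d)\ \text{ for all }g,d\in\mathcal F\Big\}.
\end{equation}
If this set is empty, we take $\widehat I=\{0\}$.

\subsection{Coverage and Length}

The interval needs no model for its coverage. For its length it needs linearity among the compliers only.

\begin{theorem}\label{upper}
(a) The interval $\widehat I$ is valid for all $n$ and all $1\le n_1\le n-1$.

(b) For every $\varepsilon>0$ there are $\kappa'$ and $n_*$, depending only on $(\alpha,\eta,\varepsilon,K)$, with the following property. If $n\ge n_*$, Condition~\ref{cond} holds, and $\mu_0$ and $\mu_1$ are affine, then
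\[
\Pr\nolimits_Q\{|\widehat I|\le\kappa'\rho_n(Q)\}\ge1-\varepsilon .
\]
\end{theorem}

If $\mu_0$ and $\mu_1$ are not affine, we can apply the construction to the two covariates $\mu_0(\x)$ and $\mu_1(\x)$. The resulting interval is tailored to $Q$, but it is still valid for all populations. Hence, for $\alpha<1/6$ and large $n$, \emph{the smallest median length of a valid interval is $\rho_n(Q)$ up to constants, uniformly over all $Q$ that satisfy Condition~\ref{cond}.}

For fixed $Q$ and $\pi$ there are thus exactly three optimal rates:
\[
n^{-1/2}\ \text{ if }V>0,\qquad n^{-3/4}\ \text{ if }V=0<H,\qquad n^{-1}\ \text{ if }V=H=0 .
\]
The equality $V=0$ means that compliers have $B(z)=\mu_z(\x)$ and non-compliers have $B(z)=m(\x)$. It does not require the covariates to predict who complies.

\subsection{Efficiency Gain over Regression Adjustment}

We can now compare the optimal length with $L_n$ in \eqref{Ln}.

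\begin{theorem}\label{gain}
Suppose that Condition~\ref{cond} holds.

(a) For every $\varepsilon>0$ there are $\kappa''>0$ and $n_*$, depending only on $(\alpha,\eta,\varepsilon)$, such that for $n\ge n_*$ every valid interval satisfies
\[
\Pr\nolimits_Q\Big\{|I|\ge\frac{\kappa''L_n}{(1+nq)^{1/4}}\Big\}\ge1-3\alpha-\varepsilon .
\]
If $H=0$, the same holds without the denominator.

(b) If $Q$ and $\pi$ are fixed, $V=0<H$, and $\mu_0$ and $\mu_1$ are affine, then $\sigma>0$ and $|\widehat I|/L_n=O_p(n^{-1/4})$.
\end{theorem}

Under full compliance $N=0$, and without covariates $\delta=0$. In both cases $H=0$, so only a bounded factor can be gained.

\section{The Exact Constant}

For categorical covariates the result at the rate $n^{-3/4}$ can be made exact. Let $\ell_n(\gamma)$ be the infimum, over valid intervals, of the $\gamma$-quantile of $|I|$ under $Q$. Let $F=W(1)+W(0)-1$, which is $1$ for always-takers, $-1$ for never-takers and $0$ for compliers. Define
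\[
\Gamma=\E\{\delta(\x)^4\,\Var(F\mid\x)\}
\]
and, for $0<\alpha<\gamma<1$,
\begin{equation}\label{k}
k(\alpha,\gamma)=\min\big\{k\ge0:\ 2\Phi(-k/\sqrt u)\,\Phi(\nu_\gamma-u)\le\alpha\ \text{ for all }u>0\big\}.
\end{equation}
For the median length of a 95\% interval, $k(0.05,0.5)\approx1.06$. Under Condition~\ref{cond}, $H>0$ implies $\Gamma>0$.

\begin{theorem}\label{exact}
Fix $Q$ and $\pi$ satisfying Condition~\ref{cond} with $V=0<H$, and suppose that $\x$ has finite support. Let $0<\alpha<\gamma<1$. As $n\to\infty$ with $\pi n$ an integer,
\[
n^{3/4}\ell_n(\gamma)\longrightarrow\frac{2\{\pi(1-\pi)\Gamma\}^{1/4}}{p}\,k(\alpha,\gamma).
\]
The lower bound also holds for asymptotically valid intervals. It suffices that coverage has limit inferior at least $1-\alpha$ along every sequence of populations whose covariates lie in the support of $\x$ and whose empirical distribution of records converges to $Q$ in total variation.
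\end{theorem}

With the covariates coded as indicators, these sequences satisfy Condition S2 of \citet{zjz}. The lower bound therefore applies to every interval that has the coverage guarantee of their Theorem 5. The interval that attains the constant is tailored to $Q$ and $\gamma$, and serves only as a benchmark.

In \eqref{k}, $u$ is the standardized number of compliers who resemble non-compliers. The factor $\Phi(\nu_\gamma-u)$ is the chance that they go unnoticed. The factor $2\Phi(-k/\sqrt u)$ is the chance that they move $\tau$ outside the interval. A fourth root arises for a related reason in the honest confidence balls of \citet{li89}, where a squared error can be estimated only with root-$n$ precision.

\section{An Example with One-Sided Non-compliance}

Let $\pi=1/2$, and let $x=\pm1$ with equal probabilities. Independently of $x$, a unit is a complier with probability $p$ and a never-taker otherwise. The outcomes are
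\begin{center}
\begin{tabular}{lcc}
 & $Y(1)$ & $Y(0)$\\ \hline
complier & $1/2+x/4$ & $1/2-x/4$\\
never-taker & $1/2$ & $1/2$
\end{tabular}
\end{center}
Then $\theta=0$, $m=1/2$ and $\delta=x/2$. Hence $V=0$, $H=q/16$, $\Gamma=pq/16$ and $\sigma^2=pq/4$. The adjustment is correctly specified. For $p\ge\eta$ and $nq\ge1$ the ratio $L_n/\rho_n$ has order $(nq)^{1/4}$, so the factor in Theorem~\ref{gain}(a) cannot be improved. At $p=1/2$ and $\alpha=0.05$, with constants rounded to two decimals,
\[
L_n=1.96\,n^{-1/2},\qquad \ell_n(1/2)\sim1.06\,n^{-3/4}.
\]

The point estimator is more accurate than either length suggests. Fix $p\in(0,1)$, and let $\widehat p_{xz}$ be the fraction of compliers in arm $z$ of stratum $x$. The difference in mean outcomes in that stratum is $x(\widehat p_{x1}+\widehat p_{x0})/4$. The two fractions differ by $O_p(n^{-1/2})$, and the complier fraction of the whole stratum is their average with weights $1/2+O_p(n^{-1/2})$. So the numerator of $\widehat\tau^{Reg}$ has error $O_p(n^{-1})$. The denominator has error $O_p(n^{-1/2})$ and $\tau=O_p(n^{-1/2})$, which gives $\widehat\tau^{Reg}-\tau=O_p(n^{-1})$. No valid interval can certify this accuracy.

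The gain is specific to the sample CACE. Changing $Q(x=1)$ by a small multiple of $n^{-1/2}$ changes $\theta$ by the same order, while barely changing the distribution of the data. Intervals that are valid for $\theta$ therefore need length of order $n^{-1/2}$.

The gain declines gradually with noise. Add to both outcomes of each unit a common independent error in $[-1/4,1/4]$, with mean zero and variance $s^2$. Then $V=(1+p)s^2$ and $\sigma^2=pq/4+4s^2$. For fixed $p$, the attainable reduction factor has order $\min(1/s,n^{1/4})$.

\section{Discussion}

For bounded outcomes, with arm proportions and conditional compliance bounded away from zero, we have found the optimal order of length for intervals for the sample CACE. At a fixed distribution with $V>0$, the interval of \citet{zjz} already has the optimal order. The factor lost by a correctly specified adjustment is nevertheless unbounded over distributions, and its largest order is $n^{1/4}$.

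The distributions at which the full factor is gained are special. Their outcomes are determined by covariates and compliance type, and the non-compliers lie at one particular point between the two complier means. The constants in $\widehat I$ were chosen to keep the proof short, and they are too large for it to compete at ordinary sample sizes. Our results do not give the dependence on $\eta$ under weak compliance, or on $K$ when there are many covariates.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{S.1 Propositions and Their Proofs}

Write $v=\pi(1-\pi)$. An \emph{array} is a collection $X=\{X_i(z):i\le n,\ z=0,1\}$ of fixed numbers, with realized values $X_i=X_i(Z_i)$. Checking the two values of $Z_i$ gives
\begin{equation}\label{id}
\omega_iX_i=X_i(1)-X_i(0)+\omega_i\{(1-\pi)X_i(1)+\pi X_i(0)\}.
\end{equation}
Under complete randomization the vector $\bm\omega$ has mean zero and
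\begin{equation}\label{cov}
\mathrm{Cov}(\bm\omega)=\frac{n}{(n-1)v}\Big(\bm I_n-\frac1n\bm1\bm1^\top\Big).
\end{equation}

\begin{proposition}\label{cheb}
Let $\mathcal L$ be a fixed linear space of arrays of dimension at most $D$, and let $\lambda>0$. With probability at least $1-2D/\lambda^2$,
\[
\Big|\sum_i(X_i-\E X_i)\Big|\le\lambda\Big(\sum_i\Var X_i\Big)^{1/2}\quad\text{for all }X\in\mathcal L .
\]
\end{proposition}

\subsection*{S.1.1 Proof of Proposition S1}

Put $y_i=\sqrt v\{X_i(1)-X_i(0)\}$. Then $X_i-\E X_i=\sqrt v\,\omega_iy_i$ and $\Var X_i=y_i^2$. The vectors $\bm y$ form a subspace of dimension at most $D$. Let $\bm P$ be the orthogonal projection onto it. By \eqref{cov}, $\E(v\|\bm P\bm\omega\|^2)\le2D$. By Markov's inequality, $\sqrt v\|\bm P\bm\omega\|\le\lambda$ with the stated probability. On that event $|\sqrt v\,\bm\omega^\top\bm y|\le\lambda\|\bm y\|$ throughout the subspace.

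\begin{proposition}\label{anti}
Let $T=\sum_i\xi_i$, where the $\xi_i$ are independent and $|\xi_i|\le2$. Let $s^2=\E T^2$ and $0<\varepsilon<1$. If $s\ge64\varepsilon^{-3/2}$, then $\Pr(|T|\le\varepsilon^{3/2}s/8)\le\varepsilon$.
\end{proposition}

\subsection*{S.1.2 Proof of Proposition S2}

Let $s_0^2=\Var T$. If $s_0^2\le\varepsilon s^2/16$, then $|\E T|\ge3s/4$. Chebyshev's inequality then gives $\Pr(|T|\le s/2)\le16s_0^2/s^2\le\varepsilon$.

Otherwise $s_0>\sqrt\varepsilon s/4$. By the Berry--Esseen theorem, the distribution function of $T$ is within $s_0^{-3}\sum_i\E|\xi_i-\E\xi_i|^3\le4/s_0$ of a normal distribution function with variance $s_0^2$. Therefore
\[
\Pr(|T|\le\varepsilon^{3/2}s/8)\le\frac{\varepsilon^{3/2}s/8+8}{s_0}\le\frac{\varepsilon^{3/2}s/4}{s_0}\le\varepsilon .
\]

\section*{S.2 Proofs of Theorems}

Let $\Delta_i=B_i(1)-B_i(0)$ and $S=\sum_i\Delta_i$, so that $\tau-\theta=S/n_{co}$. Under $Q$, the $\Delta_i$ are independent with mean zero and $|\Delta_i|\le2$. By Chebyshev's inequality, under Condition~\ref{cond} and for $n\ge n_*(\eta,\varepsilon)$,
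\begin{equation}\label{good}
\Pr\nolimits_Q\big\{n_{co}\ge\eta n/2\ \text{ and }\ |S|\le2(n/\varepsilon)^{1/2}\big\}\ge1-2\varepsilon .
\end{equation}
We take $\varepsilon<1$. It suffices to prove each probability bound with a fixed multiple of $\varepsilon$ in place of $\varepsilon$.

\subsection*{S.2.1 Proof of Theorem 1}

Let
\[
R=\max\{(nV_{co})^{1/2},(nV_{nc})^{1/2},(nH)^{1/4}\},
\]
so that $n\rho_n\le3R+1$. Let $R_0\ge1$ be a large constant depending only on $(\eta,\varepsilon)$. Part 1 treats $R<R_0$. Parts 2 to 4 treat $R\ge R_0$, by building a second population that produces the same data.

\medskip\noindent{\bf Part 1: the term $1/n$.}
Fix a population in which unit $i$ is a complier. For $z=0,1$, move $Y_i(z)$ by $1/2$ within $[0,1]$, and call the resulting sample CACE $\tau^{(z)}$. Then $|\tau^{(z)}-\tau|\ge1/(2n)$, and the data are unchanged when $Z_i\ne z$. By validity, each of the events
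\[
\{\tau\notin I\},\qquad\{Z_i=1,\ \tau^{(0)}\notin I\},\qquad\{Z_i=0,\ \tau^{(1)}\notin I\}
\]
has probability at most $\alpha$. Hence $\Pr\{|I|\ge1/(2n)\}\ge1-3\alpha$. Together with \eqref{good}, this proves the theorem when $R<R_0$.

\medskip\noindent{\bf Part 2: two constructions.}
We may assume that, under $Q$, the two outcomes of a complier are independent given $\x$. Imposing this changes neither the distribution of the data nor $\theta$, $V_{co}$, $V_{nc}$ and $H$.

Draw the population and $\bm Z$. We alter unobserved entries of the records, independently across units, and use primes for the altered population. Let $Q_z'$ be the distribution of an altered record given $Z_i=z$. Put
\[
\xi_i=\Delta_i'-\Delta_i,\qquad T=\sum_i\xi_i,\qquad J=n_{co}'-n_{co},\qquad s^2=\E(T^2\mid\bm Z),
\]
where $\Delta_i'$ is computed with the same $\theta$. In both constructions below, the $\xi_i$ are independent given $\bm Z$, $|\xi_i|\le2$, $J\ge0$, and $s$ does not depend on $\bm Z$.

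\emph{Construction A.} Redraw the unobserved outcome of each complier from its distribution among compliers with the same $\x$. Then $Q_0'=Q_1'=Q$ and $J=0$. The $\xi_i$ have mean zero, and
\begin{equation}\label{sA}
s^2\ge2\eta nV_{co}.
\end{equation}

\emph{Construction B.} Let $f$ be a function of the record that vanishes except on never-takers, with $0\le f\le\eta$. Let $\bar f(\x)=\E(f\mid\x)$. Make the following changes.
\begin{itemize}
\item A never-taker in the control arm becomes a complier with probability $f$. Its new $Y(1)$ is drawn from the distribution of $Y(1)$ among compliers with the same $\x$.
\item A complier in the treatment arm receives a new $Y(0)$ with probability $\bar f(\x)/p(\x)\le1$. The new value is drawn from the conditional distribution of $Y(0)$ given $\x$ under the measure $f\,dQ$.
\end{itemize}
Both changes produce complier records according to the same finite measure $\Lambda$. Under $\Lambda$, the pair $(\x,Y(0))$ is distributed as under $f\,dQ$, and $Y(1)$ is drawn from the complier distribution given $\x$. Thus
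\[
dQ_0'=(1-f)\,dQ+d\Lambda,\qquad dQ_1'=\{1-C\bar f(\x)/p(\x)\}\,dQ+d\Lambda .
\]
Since $fC=0$, we have $\max(dQ_0',dQ_1')\ge dQ$. Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/\max(a,b)$, we obtain
\begin{equation}\label{hell}
\int\big(\sqrt{dQ_1'}-\sqrt{dQ_0'}\big)^2\le\E f^2+\E\{\bar f(\x)^2/p(\x)\}\le\frac2\eta\,\E f^2 .
\end{equation}

Consider a changed unit, and condition on $\x$ and on its control outcome $y$ in the altered population. The mean of $\xi_i$ is then $\mu_1(\x)-y$ in the control arm and $\mu_0(\x)-y$ in the treatment arm. Never-takers have $B(0)=Y(0)$, so
\begin{align*}
\E(T\mid\bm Z)&=n_0\E[f\{\mu_1-B(0)\}]+n_1\E[f\{\mu_0-B(0)\}]\\
&=n\E[f\{m-B(0)\}],\\
\sum_i\E(\xi_i^2\mid\bm Z)&\ge n_0\E[f\{\mu_1-B(0)\}^2]+n_1\E[f\{\mu_0-B(0)\}^2]\\
&\ge\eta n\,\E(f\delta^2)/2 .
\end{align*}
Each $\xi_i$ is non-zero with probability at most $\E f\le1/2$. By the Cauchy--Schwarz inequality, its variance is at least half its second moment. Therefore
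\begin{equation}\label{sB}
s^2\ge n^2\big(\E[f\{m-B(0)\}]\big)^2+\frac{\eta n}4\,\E(f\delta^2),\qquad \E J\le n\E f .
\end{equation}

If $f$ is supported on always-takers instead, exchange the roles of the arms. A treated always-taker becomes a complier with a complier's $Y(0)$, and a complier in the control arm receives an always-taker's $Y(1)$. Now $\E(T\mid\bm Z)=n\E[f\{B(1)-m\}]$. Since $B(1)=B(0)$ for always-takers, \eqref{hell} and \eqref{sB} hold unchanged.

\medskip\noindent{\bf Part 3: choice of construction.}
If $R=(nV_{co})^{1/2}$, use Construction A. Otherwise use Construction B with
\[
f=\frac{\beta\varphi}{(n\E\varphi^2)^{1/2}},\qquad\beta=\varepsilon(\eta/2)^{1/2},
\]
where $0\le\varphi\le4$ is chosen as follows.
\begin{itemize}
\item If $R=(nV_{nc})^{1/2}$, let $\varphi$ be the positive or negative part of $m-B(0)$, restricted to never-takers or to always-takers. One of these four choices has $\E\varphi^2\ge V_{nc}/4$. Then \eqref{sB} gives $s\ge\beta(n\E\varphi^2)^{1/2}\ge\beta R/2$.
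\item If $R=(nH)^{1/4}$, let $\varphi$ be $\delta^2$, restricted to never-takers or to always-takers. One of these two choices has $\E\varphi^2\ge H/2$. Then \eqref{sB} gives $s^2\ge\eta\beta(n\E\varphi^2)^{1/2}/4\ge\eta\beta R^2/6$.
\end{itemize}
In both cases $f\le\eta$ if $R_0$ is large enough. With \eqref{sA}, we have in all cases $s\ge\kappa_1R$ for some $\kappa_1(\eta,\varepsilon)>0$, and $\E J\le\sqrt n$. By \eqref{hell}, the squared Hellinger distance between $Q_0'$ and $Q_1'$ is at most $\varepsilon^2/n$.

\medskip\noindent{\bf Part 4: the interval contains both targets.}
Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. So the joint distribution of the altered population and $\bm Z$ is within $\varepsilon$, in total variation, of one in which the records are drawn from $Q_0'$ independently of $\bm Z$. Validity applies under the latter distribution. Since the two populations give the same data,
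\[
\Pr(n_{co}\ge1,\ \tau\notin I)\le\alpha,\qquad\Pr(n_{co}'\ge1,\ \tau'\notin I)\le\alpha+\varepsilon .
\]
The two targets differ by
\[
\tau'-\tau=\frac{S+T}{n_{co}+J}-\frac S{n_{co}}=\frac{T-JS/n_{co}}{n_{co}+J}.
\]
By Proposition~\ref{anti}, Markov's inequality for $J$, and \eqref{good}, with probability at least $1-4\varepsilon$ we have
\[
n_{co}\ge1,\qquad|T|\ge\varepsilon^{3/2}\kappa_1R/8,\qquad|JS/n_{co}|\le4/(\eta\varepsilon^{3/2}).
\]
For $R_0$ large enough these imply $|\tau'-\tau|\ge\varepsilon^{3/2}\kappa_1R/(16n)$. Since $n\rho_n\le4R$, we conclude that $|I|\ge\varepsilon^{3/2}\kappa_1\rho_n/64$ with probability at least $1-2\alpha-5\varepsilon$.

\subsection*{S.2.2 Proof of Theorem 2}

\noindent{\bf Part (a).}
Fix a population, and take expectations over $\bm Z$ only. For given $(t,g,d)$ define
\[
e_i=\omega_iA_i-d_iC_i,\qquad U=\sum_i\E e_i^2,\qquad H_d=\sum_id_i^4N_i .
\]
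Since $|A_i|\le4$ and $w\ge2$, we have $|e_i|\le5w$. By \eqref{id}, $\sum_i\E(\omega_iA_i)=n_{co}(\tau-t)$. Also $\sum_i\Var(\omega_iA_i)\le U$.

The $i$th summand of $\widehat U$ can be written as
\[
\widehat u_i=e_i^2-2d_iN_ie_i+d_i^2(N_i-\widehat N_i).
\]
For a non-complier, $\E e_i=0$ by \eqref{id} and the exclusion restriction. By monotonicity, $\E\widehat N_i=N_i$ and $\Var\widehat N_i\le wN_i$. Hence $\E\widehat U=U$ and $\E\widehat H=H_d$. Since $|e_i^2-2d_iN_ie_i|\le7w|e_i|$, Minkowski's inequality gives
\[
\Big(\sum_i\Var\widehat u_i\Big)^{1/2}\le7w\sqrt U+(wH_d)^{1/2}.
\]
Moreover $\sum_i\Var(d_i^4\widehat N_i)\le16wH_d$.

As $(t,g,d)$ varies, the arrays $\omega_iA_i$ lie in a space of dimension at most $K+3$. The arrays $\omega_iA_i-d_i$ lie in one of dimension at most $2K+4$, so their squares lie in one of dimension at most $\binom{2K+5}2$. The arrays $d_i^2\widehat N_i$ and $d_i^4\widehat N_i$ lie in spaces of dimensions at most $\binom{K+2}2$ and $\binom{K+4}4$. Proposition~\ref{cheb} therefore applies with our $D$. With probability at least $1-\alpha$, simultaneously for all $(t,g,d)$,
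\begin{align}
\Big|\sum_i\omega_iA_i-n_{co}(\tau-t)\Big|&\le\lambda\sqrt U,\label{e1}\\
|\widehat U-U|&\le\tfrac12U+\tfrac{49}2\lambda^2w^2+\lambda(wH_d)^{1/2},\label{e2}\\
|\widehat H-H_d|&\le\tfrac12H_d+8\lambda^2w.\label{e3}
\end{align}
In the last two lines we used $ab\le(a^2+b^2)/2$.

By \eqref{e3}, $(wH_d)^{1/2}\le(2w\widehat H)^{1/2}+4\lambda w$. Substituting in \eqref{e2} gives
\[
U\le2\widehat U+2\lambda(2w\widehat H)^{1/2}+57\lambda^2w^2\le U^+ .
\]
Then \eqref{e1} at $t=\tau$ shows that $\tau$ belongs to the set \eqref{set}.

\medskip\noindent{\bf Part (b).}
Write $\lesssim$ for an inequality up to a constant depending only on $(\alpha,\eta,\varepsilon,K)$. Almost surely $m,\delta\in\mathcal F$. Take $g=m$ and $d=\delta$, and write $U(t)$ for the corresponding $U$.

With probability at least $1-\varepsilon$, \eqref{e1}--\eqref{e3} hold with $(2D/\varepsilon)^{1/2}$ in place of $\lambda$. On that event $U^+(t,m,\delta)\lesssim U(t)+H_\delta^{1/2}+1$. So every $t$ in the set \eqref{set} satisfies
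\begin{equation}\label{len}
n_{co}|t-\tau|\lesssim U(t)^{1/2}+H_\delta^{1/4}+1 .
\end{equation}
By Minkowski's inequality,
\[
U(t)^{1/2}\le U(\theta)^{1/2}+w\sqrt n\,|t-\tau|+w\sqrt n\,|\tau-\theta| .
\]

Note that $\mu_1-m=\pi\delta$ and $\mu_0-m=-(1-\pi)\delta$. At $t=\theta$, a complier therefore has $e_i=\omega_i\{B_i(Z_i)-\mu_{Z_i}(\x_i)\}$, and a non-complier has $e_i=\omega_i\{B_i(0)-m(\x_i)\}$. Averaging over populations drawn from $Q$ gives $\E U(\theta)\le w^2nV$ and $\E H_\delta=nH$. By Markov's inequality and \eqref{good}, outside a further event of probability $4\varepsilon$, inequality \eqref{len} yields
\[
n|t-\tau|\lesssim(nV)^{1/2}+(nH)^{1/4}+1+\sqrt n\,|t-\tau| .
\]
For $n\ge n_*$ the last term can be absorbed in the left side. Thus $|t-\tau|\lesssim\rho_n$ throughout the set \eqref{set}, and $|\widehat I|\lesssim\rho_n$.

\subsection*{S.2.3 Proof of Theorem 3}

For a non-complier, $|B(z)-\mu_z|\le|B(0)-m|+|\delta|$. Hence
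\[
\E\,\Var\{B(z)\mid\x\}\le\E\{B(z)-\mu_z(\x)\}^2\le2V+2\E(N\delta^2)\le2V+2(qH)^{1/2},
\]
where the last step is the Cauchy--Schwarz inequality. Since $p$, $\pi$ and $1-\pi$ are at least $\eta$, it follows that $L_n$ is at most a constant times
\[
(V/n)^{1/2}+(nq)^{1/4}H^{1/4}n^{-3/4}.
\]
This is at most $(1+nq)^{1/4}\rho_n$, and it is at most $\rho_n$ if $H=0$. Part (a) now follows from Theorem~\ref{lower}.

If $V=0$, then $B(1)=m+\pi\delta C$ and $B(0)=m-(1-\pi)\delta C$. So $\sigma^2=\E[\delta^2p(\x)\{1-p(\x)\}]$, which is positive when $H>0$. Since $\rho_n=O(n^{-3/4})$, part (b) follows from Theorem~\ref{upper}.

\subsection*{S.2.4 Proof of Theorem 4}

Write $k=k(\alpha,\gamma)$, $\bar F(\x)=\E(F\mid\x)$ and $\delta_i=\delta(\x_i)$. Set $m=\delta=\bar F=0$ outside the support of $\x$. The two scales in the proof are
\[
a_n=(n\Gamma/v)^{1/2},\qquad b_n=(nv\Gamma)^{1/4},
\]
which satisfy $b_n^2=va_n$. For any population, put
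\begin{align*}
F_i(z)&=\{2W_i(z)-1\}\,\one\{B_i(z)=m(\x_i)\},\\
M_i&=(1-\pi)B_i(1)+\pi B_i(0)-m(\x_i),
\end{align*}
and define the statistics
\[
\widehat S=\sum_i\omega_i\{B_i(Z_i)-m(\x_i)\},\qquad
\Psi=\sum_i\omega_i\delta_i^2\{F_i(Z_i)-\bar F(\x_i)\}.
\]
By \eqref{id}, $\widehat S-S=\sum_i\omega_iM_i$.

Call a unit \emph{regular} if, for both $z$, its value of $(\x,W(z),Y(z))$ has positive probability under $Q$. A regular unit with $\delta_i=0$ has $M_i=0$. By $V=0$, monotonicity and the exclusion restriction, a regular unit with $\delta_i\ne0$ is of one of the following kinds.
\begin{center}
\begin{tabular}{clccc}
 & type & $(B(1),B(0))$ & $M$ & $F(1)-F(0)$\\ \hline
(i) & non-complier & $(m,m)$ & $0$ & $0$\\
(ii) & complier & $(\mu_1,\mu_0)$ & $0$ & $0$\\
(iii) & complier & $(\mu_1,m)$ & $v\delta$ & $1$\\
(iv) & complier & $(m,\mu_0)$ & $-v\delta$ & $1$\\
(v) & complier & $(m,m)$ & $0$ & $2$
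\end{tabular}
\end{center}
Under $Q$ only kinds (i) and (ii) occur, and for them $F(z)=F$. Given $\bm Z$, $\Psi$ is then a sum of bounded independent terms with mean zero and total variance $a_n^2$. So $\Psi/a_n$ converges in distribution to $N(0,1)$ under $Q$.

\medskip\noindent{\bf Part 1: the lower bound.}
Fix $u>0$. In a stratum where always-takers and never-takers have probabilities $p_{at}$ and $p_{nt}$, let $r=u\delta^2/a_n$. Define $Q_n$ to have the same covariate distribution as $Q$, and the conditional probabilities
\begin{center}
\begin{tabular}{ll}
always-takers: $p_{at}\{1-r(1-\bar F)/(1-\pi)\}$, & kind (iv): $p_{at}\,r(1-\bar F)/v$,\\
never-takers: $p_{nt}\{1-r(1+\bar F)/\pi\}$, & kind (iii): $p_{nt}\,r(1+\bar F)/v$.
\end{tabular}
\end{center}
The remaining probability goes to kind (ii), and strata with $\delta=0$ are unchanged. For large $n$ this is a distribution on admissible records, within $O(n^{-1/2})$ of $Q$ in total variation. Since $\bar F=p_{at}-p_{nt}$, kinds (iii) and (iv) together have conditional probability $r\,\Var(F\mid\x)/v$.

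Adding up the probabilities of the observable values, and using $1/v=1/\pi+1/(1-\pi)$, we find that the likelihood ratio of the data under $Q_n$ against $Q$ is
\[
\prod_i\Big[1+\frac u{a_n}\,\omega_i\delta_i^2\{F_i(Z_i)-\bar F(\x_i)\}\Big].
\]
Under $Q$ its logarithm is $u\Psi/a_n-u^2/2+o_p(1)$. By the Neyman--Pearson lemma and Le Cam's third lemma, any events $\mathcal A_n$ determined by the data with $\Pr_Q(\mathcal A_n)\ge\gamma$ satisfy
\begin{equation}\label{np}
\liminf\Pr\nolimits_{Q_n}(\mathcal A_n)\ge\Phi(\nu_\gamma-u).
\end{equation}

Under $Q_n$ the records are independent given the data. Every possible observation has probability bounded away from zero, so $\Pr(M_i\ne0\mid\text{data})=O(n^{-1/2})$ uniformly. Hence
\[
\Var(S\mid\text{data})=\{1+O(n^{-1/2})\}\sum_i\omega_i^2\,\E(M_i^2\mid\text{data}).
\]
Given $\bm Z$, the last sum has independent terms of size $O(n^{-1/2})$, so its variance is $O(1)$. Its mean is
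\[
\frac nv\,\E_{Q_n}M^2=\frac nv\cdot v^2\cdot\frac{u\Gamma}{a_nv}=ub_n^2 .
\]
Thus $\Var(S\mid\text{data})=ub_n^2\{1+o_p(1)\}$. Apply the Berry--Esseen theorem conditionally on the data. For any fixed $k_1>0$, an interval of length $2k_1b_n+o(b_n)$ determined by the data misses $S$ with conditional probability at least $2\Phi(-k_1/\sqrt u)-o_p(1)$.

Under $Q_n$ we also have $S=O_p(\sqrt n)$ and $n_{co}=np+O_p(\sqrt n)$, so $np(\tau-\theta)=S+O_p(1)$.

Suppose that, along a subsequence, valid intervals satisfy $\Pr_Q(\mathcal A_n)\ge\gamma$ for the events $\mathcal A_n=\{|I|\le2k_1b_n/(np)\}$. Combining the last two paragraphs with \eqref{np},
\[
\alpha\ge\liminf\Pr\nolimits_{Q_n}(\tau\notin I)\ge2\Phi(-k_1/\sqrt u)\,\Phi(\nu_\gamma-u).
\]
This holds for every $u>0$, so $k_1\ge k$. Since $b_n/n=(v\Gamma)^{1/4}n^{-3/4}$, the lower bound follows.

For the asymptotic version, let $\mathcal P_n$ be the set of populations with covariates in the support of $\x$ and empirical distribution within $n^{-1/3}$ of $Q$. Apply the coverage assumption to a sequence of nearly worst populations in $\mathcal P_n$. This shows that coverage is at least $1-\alpha-o(1)$ uniformly on $\mathcal P_n$. Since $\Pr_{Q_n}(\mathcal P_n)\to1$, the last display still holds.

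\medskip\noindent{\bf Part 2: attainment.}
Fix $k_2>k$. The function $2\Phi(-k_2/\sqrt u)\Phi(\nu_\gamma+\zeta-u)$ extends continuously to $(u,\zeta)\in[0,\infty]\times[0,1]$. At $\zeta=0$ it is strictly below $\alpha$ for every $u$. By compactness, there is $\zeta>0$ such that
\begin{equation}\label{slack}
\alpha':=\sup_{u>0}\,2\Phi(-k_2/\sqrt u)\,\Phi(\nu_\gamma+\zeta-u)<\alpha .
\end{equation}
Let $\mathcal A$ be the event that all of the following hold.
\begin{enumerate}
\item In each arm, every observed value of $(\x,W,Y)$ has positive probability under $Q$ for that arm.
\item In each arm, the relative frequency of every value is within $n^{-2/5}$ of its probability under $Q$.
\item $\Psi\le(\nu_\gamma+\zeta)a_n$.
\end{enumerate}
On $\mathcal A$ report the interval $I$ with endpoints $\theta+(\widehat S\pm k_2b_n)/(np)$. Otherwise report $[-1,1]$. Since $\Pr_Q(\mathcal A)\to\Phi(\nu_\gamma+\zeta)>\gamma$, the $\gamma$-quantile of $|I|$ is eventually at most $2k_2b_n/(np)$.

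It remains to show that $\limsup\Pr(\mathcal A,\ \tau\notin I)\le\alpha'$ along every sequence of fixed populations. Then $I$ is valid for all large $n$, and letting $k_2\downarrow k$ finishes the proof. We may pass to subsequences, and we may assume that $\Pr(\mathcal A)$ is bounded away from zero.

If $j$ units are irregular, at least $j/2$ of them are irregular for the same $z$. Requirement 1 then holds with probability at most $(1-\eta)^{j/2}$. So there are $O(1)$ irregular units.

By requirement 2 and Chebyshev's inequality, the population frequencies of $(\x,W(z),Y(z))$ are within $O(n^{-2/5})$ of their probabilities under $Q$. Therefore $n_{co}=np+O(n^{3/5})$ and $S=O(n^{3/5})$. By the last column of the table, there are $O(n^{3/5})$ units of kinds (iii)--(v). In particular,
\begin{equation}\label{err}
\widehat S-np(\tau-\theta)=\sum_i\omega_iM_i+\frac{S(n_{co}-np)}{n_{co}}=\sum_i\omega_iM_i+o(b_n).
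\end{equation}

Let $h_n$ be the sum of $\delta_i^2$ over the units of kinds (iii) and (iv). Pass to a subsequence with $h_n/a_n\to u\in[0,\infty]$. The table gives
\[
\E\Psi\ge h_n-O(1),\qquad\sum_iM_i^2=v^2h_n+O(1).
\]
By \eqref{id}, $\Psi-\E\Psi=\sum_i\omega_i\psi_i$, where
\[
\psi_i=\delta_i^2\{(1-\pi)F_i(1)+\pi F_i(0)-\bar F(\x_i)\}.
\]
The $\psi_i$ are bounded. Their population variance tends to $\Gamma$, because all but $o(n)$ units have records in the support of $Q$, with frequencies that converge to those of $Q$. By \eqref{cov}, $\Var\Psi\sim a_n^2$.

If $u=\infty$, requirement 3 has probability tending to zero. If $u=0$, then $\sum_i\omega_iM_i=o_p(b_n)$, and by \eqref{err} the probability of non-coverage tends to zero.

If $0<u<\infty$, then $O(\sqrt n)$ of the $M_i$ are non-zero. By \eqref{cov},
\[
\Var\Big(\sum_i\omega_iM_i\Big)\sim vh_n\sim ub_n^2,\qquad
\mathrm{Cov}\Big(\sum_i\omega_iM_i,\Psi\Big)=O(\sqrt n)=o(a_nb_n).
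\]
We now use the finite population central limit theorem \citep[Theorem 1]{ld}. For fixed $\pi$, it states that the standardized sum $\sum_i\omega_iy_i$ is asymptotically standard normal if $\max_i(y_i-\bar y)^2/\sum_i(y_i-\bar y)^2\to0$. This condition holds for every fixed non-zero linear combination of $\psi_i/a_n$ and $M_i/b_n$. Hence $(\Psi-\E\Psi)/a_n$ and $\sum_i\omega_iM_i/b_n$ converge jointly to independent $N(0,1)$ and $N(0,u)$ variables. By requirement 3, \eqref{err} and \eqref{slack},
\[
\limsup\Pr(\mathcal A,\ \tau\notin I)\le\Phi(\nu_\gamma+\zeta-u)\cdot2\Phi(-k_2/\sqrt u)\le\alpha' .
\]
This completes the proof.

\begin{thebibliography}{99}

\bibitem[Abadie(2003)]{abadie}
Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics}, 113:231--263.

\bibitem[Angrist et~al.(1996)]{air}
Angrist, J.~D., Imbens, G.~W., and Rubin, D.~B. (1996). Identification of causal effects using instrumental variables. \emph{Journal of the American Statistical Association}, 91:444--455.

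\bibitem[Aronow et~al.(2014)]{agl}
Aronow, P.~M., Green, D.~P., and Lee, D.~K.~K. (2014). Sharp bounds on the variance in randomized experiments. \emph{Annals of Statistics}, 42:850--871.

\bibitem[Cai et~al.(2013)]{clx}
Cai, T.~T., Low, M.~G., and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics}, 41:722--750.

\bibitem[Ding et~al.(2019)]{dfm}
Ding, P., Feller, A., and Miratrix, L. (2019). Decomposing treatment effect variation. \emph{Journal of the American Statistical Association}, 114:304--317.

\bibitem[Freidling(2026)]{freidling}
Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.

\bibitem[Kakehi(2026)]{kakehi}
Kakehi, H. (2026). Regression adjustment for ratios of treatment effects in randomized experiments. arXiv:2610.35666.

\bibitem[Kandiros et~al.(2026)]{khs}
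Kandiros, V., Harshaw, C., and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

\bibitem[Li(1989)]{li89}
Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Annals of Statistics}, 17:1001--1008.

\bibitem[Li and Ding(2017)]{ld}
Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{Journal of the American Statistical Association}, 112:1759--1769.

\bibitem[Mikhaeil and Green(2024)]{mg}
Mikhaeil, J.~M. and Green, D.~P. (2024). Sharp bounds on the variance of general regression adjustment in randomized experiments. arXiv:2411.00191.

\bibitem[Robins(1988)]{robins}
Robins, J.~M. (1988). Confidence intervals for causal parameters. \emph{Statistics in Medicine}, 7:773--785.

\bibitem[Sandoval et~al.(2026)]{sandoval}
Sandoval, R.~J., Balakrishnan, S., Feller, A., Jordan, M.~I., and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

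\bibitem[Wang et~al.(2020)]{wang}
Wang, R., Wang, Q., Miao, W., and Zhou, X. (2020). Sharp bounds for variance of treatment effect estimators in the finite population in the presence of covariates. arXiv:2011.09829.

\bibitem[Zhong et~al.(2023)]{zjz}
Zhong, Z., Johansson, P., and Zhang, J.~L. (2023). Inference of sample complier average causal effects in completely randomized experiments. arXiv:2311.17476.

\end{thebibliography}
\end{document}
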